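\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wd}{\mathcal{W}_{\downarrow}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\wn}{\mathsf{n}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\wv}{\mathsf{v}}
\newcommand{\wg}{\mathsf{g}}
\newcommand{\wh}{\mathsf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\out}{\mathrm{out}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
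\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Bochner Theorem for Gaussian Processes\\ on Directed Metric Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the path-dependent covariance models that can be used on every directed metric tree. The covariance of two sites may be any continuous function of the lengths, directions and flow shares along the path between them that is unchanged when edges are subdivided or coincident confluences are merged. We prove that such a model is positive semidefinite on all directed trees if and only if it comes from a linear functional of an Ornstein--Uhlenbeck field with a Hilbert state space, whose vertex condition is a contraction semigroup satisfying one explicit inequality. The minimal representation is unique. In finite dimensions we obtain all vertex conditions, and hence all Markov Mat\'ern fields of integer order in the class. We also treat models that are assumed valid only on river networks, and in which the flow-connected covariance depends on distance and accumulated share and the flow-unconnected covariance on the two distances to the junction. These decompose uniquely into a tail-down part, a part with uncorrelated tributaries, and a stationary process of the distance to the outlet. Finally, a model valid on all directed trees is, on river networks, a pointwise limit of finite-dimensional ones with sparse precision matrices.
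\end{abstract}

\noindent\textbf{Keywords:} contraction semigroups, directed metric graphs, Gaussian processes, Markov property, positive definite functions, river networks.

\section{Introduction}\label{sec:intro}

A covariance model for data on a flow network is normally specified before the network is. It is a rule that assigns a covariance to two sites from the distances and flow proportions between them, and it has to be positive semidefinite on whichever network it is applied to. On the line, Bochner's theorem describes all stationary rules. \citet{Anderes2020} point out how few corresponding results there are for networks.

What is available is a collection of constructions. On rivers these are the tail-up and tail-down moving averages \citep{Hoef06,Cressie06,Hoef10} and their mixtures \citep{Tang2020}, and \citet{Marchesin2026} extend the convolution approach to networks of ocean currents. Isotropic models have been built from several metrics \citep{Anderes2020,Alegria2026,BolinSimas2026}, and symmetric Whittle--Mat\'ern fields from the Kirchhoff Laplacian \citep{Bolin2024}. Classification results are known when there are no flow proportions and the tree is homogeneous. They cover processes whose covariance depends on distance alone \citep{Arnaud1994,Olshanski1982,Haagerup2015} and stationary processes on the dyadic tree with a distinguished end \citep{Benveniste1994}.

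The closest work is \citet{Bolin2026}. They solve the scalar first-order equation
\begin{equation}\label{eq:scalar}
(\kappa+\partial_\Gamma)(\tau u)=\dot W
\end{equation}
on a directed metric graph $\Gamma$ under three vertex conditions. If the inflows at a vertex have values $u_i$ and flow shares $p_i$, these are continuity ($C_V$), the rule $u_\out=\sum_ip_iu_i$ ($K_1$), and the rule $u_\out=\sum_i\sqrt{p_i}\,u_i$ ($K_2$). They recover the exponential tail-up and tail-down models, show that $K_2$ preserves the variance on every directed tree, and ask for smoother and spatio-temporal versions. This raises the converse question: which other models, and which other vertex conditions, are possible?

We answer this question for \emph{path models}. In these, the covariance is a continuous function of the lengths, directions and shares along the connecting path, and does not depend on how edges are subdivided or on how a multiple confluence is drawn. No Markov property, moving average or differential equation is assumed. Our main result, Theorem~\ref{thm:main}, is that a path model is valid on all directed trees exactly when it is a linear functional of a vector-valued, possibly infinite-dimensional, version of \eqref{eq:scalar}. The whole model is encoded by a vector and two contraction semigroups, one indexed by distance and one by flow share, and all positivity constraints reduce to a single inequality for a confluence of two streams.

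When the state has finite dimension, the vertex condition must be an orthogonal sum of continuity, up to a rotation, and a mixing rule with weights $p_i^\Theta$ for a matrix $\Theta$ (Theorem~\ref{thm:finite}). This gives the complete list of valid path models that are Mat\'ern and Markov of integer order $\alpha$. Theorem~\ref{thm:stream} assumes validity on river networks only, for the narrower class of covariances used in stream ecology. Within the customary form with square-root weights, it implies that sums of tail-up and tail-down models and their limits are the only valid choices. Theorem~\ref{thm:dense} shows that, on river networks, finite-dimensional systems approximate every model of Theorem~\ref{thm:main}. Path models have constant variance, so the symmetric Whittle--Mat\'ern fields and the $K_1$ field without vertex noise are outside the classification.

The main proof uses a feature of the setting of \citet{Bolin2026}: shares are attached to inflows only, so a branch can be copied arbitrarily often at a divergence without altering any other path. Averaging over the copies produces the state. Averaging of this kind goes back to de Finetti and was used for trees of infinite degree and free groups by \citet{Olshanski1982} and \citet{Haagerup2015}. Building a state space from a covariance is the subject of stochastic realisation theory \citep{Lindquist2015}, and we use standard devices from dilation theory \citep{Nagy2010}. We are not aware of an earlier classification that includes flow shares.

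Section~\ref{sec:models} defines path models, Section~\ref{sec:rep} states the representation, and Section~\ref{sec:finite} makes it explicit in finite dimensions. Section~\ref{sec:stream} concerns stream-network models, and Section~\ref{sec:inference} inference and approximation. All theorems are proved in the appendix.

\section{Directed metric graphs and path models}\label{sec:models}

\subsection{Directed metric graphs}

Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite connected metric graph whose edges $[0,\ell_e]$ are directed from $0$ to $\ell_e$. As in \citet{Bolin2026}, fields are indexed by the disjoint union $\widetilde\Gamma$ of the closed edges, so the edge ends at a vertex are distinct \emph{sites}. Each incoming edge at a vertex carries a \emph{share} in $(0,1]$, and the shares at a vertex sum to at most one. A deficit represents inflow that is not on the map. We call $\Gamma$ a \emph{directed tree} if the underlying undirected graph is a tree, and a \emph{river network} if, in addition, no vertex has two outgoing edges.

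It is convenient to allow deficits, sources with several outgoing edges, and edges of length zero. Excluding them would not change the notion of validity below. The first two are removed by attaching an extra inflow, which alters no existing path, and the third by continuity. All Hilbert spaces are real and separable.

\subsection{Paths as words}

We record a path by one letter for each step:
\begin{itemize}
\item $\ls_t$ for a segment of length $t\ge0$ along the flow, and $\ls_t^*$ for one against it;
\item $\lb_p$ for crossing a vertex from an inflow of share $p$ to an outflow, and $\lb_p^*$ for the reverse;
\item $\lc_{q,p}$ for crossing from an inflow of share $p$ to another inflow of share $q$, where $p+q\le1$.
\end{itemize}
Crossing from one outflow to another contributes no letter. Words are read from right to left, like operator products. The reversal of a word $\ww$ is $\ww^*$, with $\lc_{q,p}^*=\lc_{p,q}$. A word in the letters $\ls_t$ and $\lb_p$ alone, possibly empty, is called \emph{forward}. A path can change from downstream to upstream travel only at a confluence, so its word belongs to the set $\W$ of words
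\begin{equation}\label{eq:words}
\wh_k\wg_k^*\,\lc_{q_k,p_k}\,\wh_{k-1}\wg_{k-1}^*\cdots\lc_{q_1,p_1}\,\wh_0\wg_0^*,
\qquad k\ge0,\quad \wg_i,\wh_i\text{ forward}.
\end{equation}
Conversely, each element of $\W$ becomes the word of a chain of edges after inserting letters $\ls_0,\ls_0^*,\lb_1,\lb_1^*$. Let $\Wd$ consist of the words \eqref{eq:words} with $\wh_k$ empty. These describe paths that reach their final point from its downstream side, and include the empty word $\varnothing$. For sites $x,y$ of a directed tree, $\ww(x,y)$ denotes the word of the path from $x$ to $y$.

\subsection{Path models}

\begin{definition}\label{def:model}
A \emph{path model} is a function $F:\W\to\R$ that is continuous in the lengths and shares, satisfies $F(\ww^*)=F(\ww)$, and is unchanged by the following substitutions within a word, and by their reversals:
\begin{gather}
\ls_t\ls_{t'}=\ls_{t+t'},\qquad \ls_0=\lb_1=\varnothing,\label{eq:subdiv}\\
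\lb_p\lb_\lambda=\lb_{p\lambda},\qquad \lc_{q,p}\lb_\lambda=\lc_{q,p\lambda},\qquad \lc_{\lambda q,\lambda p}=\lc_{q,p},\qquad 0<\lambda\le1.\label{eq:merge}
\end{gather}
It is \emph{valid} if $r(x,y):=F(\ww(x,y))$ is positive semidefinite on $\widetilde\Gamma$ for every directed tree $\Gamma$.
\end{definition}

Dependence on the path alone means that the law of the field on a subtree is not affected when other branches are left off the map and the shares are kept. On a single edge it is stationarity. The rules \eqref{eq:subdiv} say that subdividing an edge has no effect. The rules \eqref{eq:merge} say that a confluence followed at distance zero by a second one is the same as a single confluence with the shares multiplied.

For example, \citet[Section~4.2]{Bolin2026} show that the $K_2$ field with stationary sources has $F(\ww)=0$ if $\ww$ contains a letter $\lc$. Otherwise $F(\ww)=\sigma^2e^{-\kappa\ell}\prod\sqrt p$, where $\ell$ is the total length and the product is over the shares in $\ww$.

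\section{The representation theorem}\label{sec:rep}

\subsection{First-order systems}

Let $(B_p)_{0<p\le1}$ be a strongly continuous family of contractions on a Hilbert space $H$, with $B_1=I$ and $B_pB_q=B_{pq}$. The operators $B_p^*B_p$ decrease as $p\downarrow0$. We may therefore define, with a strong limit,
\begin{equation}\label{eq:N}
N:=\lim_{p\downarrow0}B_p^*B_p,\qquad D:=I-N,\qquad |f|_D^2:=\ip{Df}{f}.
\end{equation}
Then $0\preceq N\preceq I$ and $B_p^*NB_p=N$. The operator $N$ measures the part of a state that survives unlimited dilution.

\begin{definition}\label{def:system}
A \emph{first-order system} $(H,\xi,T,B)$ consists of a Hilbert space $H$, a vector $\xi\in H$, a strongly continuous contraction semigroup $(T_t)_{t\ge0}$, and a family $B$ as above that satisfies the \emph{confluence inequality}
\begin{equation}\label{eq:confluence}
|B_pf+B_{1-p}f'|_D^2\le|f|_D^2+|f'|_D^2,\qquad f,f'\in H,\quad 0<p<1.
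\end{equation}
\end{definition}

No relation between $T$ and $B$ is required. For $\ww\in\W$, let $\Pi(\ww)$ be the operator product obtained from
\[
\ls_t\mapsto T_t,\qquad \lb_p\mapsto B_p,\qquad \lc_{q,p}\mapsto B_q^*NB_p,
\]
with adjoints for starred letters. The system is \emph{minimal} if the vectors $\Pi(\wv)\xi$, $\wv\in\Wd$, span a dense subspace of $H$.

\subsection{Characterisation of valid models}

\begin{theorem}\label{thm:main}
A function $F:\W\to\R$ is a valid path model if and only if
\begin{equation}\label{eq:rep}
F(\ww)=\ip{\Pi(\ww)\xi}{\xi},\qquad \ww\in\W,
\end{equation}
for a first-order system. The system can be chosen minimal, and is then unique up to an orthogonal transformation. Every first-order system satisfies
\begin{equation}\label{eq:dilution}
|B_pf|_D\le k^{-1/2}|f|_D,\qquad k\in\mathbb N,\quad p\le1/k.
\end{equation}
\end{theorem}

The bound \eqref{eq:dilution} accounts for the square root in $K_2$. At a confluence, the part of the state measured by $N$ keeps its size, and the remainder is damped at least at the rate $\sqrt p$ as $p\downarrow0$. Table~\ref{tab:examples} lists some familiar cases. Tail-up and tail-down models have the same dynamics along edges and differ only in $B$.

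\begin{table}[t]
\centering\small
\caption{Known models as first-order systems. In the last two rows $\xi$ is the moving-average kernel.}
\label{tab:examples}
\begin{tabular}{@{}lllll@{}}
\toprule
Model & $H$ & $T_tf$ & $B_p$ & $N$\\
\midrule
$K_2$ field & $\R$ & $e^{-\kappa t}f$ & $\sqrt p$ & $0$\\
Exponential in path distance & $\R$ & $e^{-\kappa t}f$ & $1$ & $1$\\
Tail-up & $L_2(0,\infty)$ & $f(t+\cdot)$ & $\sqrt p\,I$ & $0$\\
Tail-down & $L_2(0,\infty)$ & $f(t+\cdot)$ & $I$ & $I$\\
\bottomrule
\end{tabular}
\end{table}

The next result shows that $H$ is a Markov state space, and that no smaller one exists. An interior point of an edge separates a tree into two parts, which we call its \emph{sides}.

\begin{proposition}\label{prop:markov}
Let $F$ be a valid path model with minimal system $(H,\xi,T,B)$.
\begin{enumerate}
\item[(i)] On every directed tree there is a centred Gaussian family $X(x;f)$, linear in $f\in H$, with
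\[
\pE\{X(x;f)X(y;f')\}=\ip{\Pi(\ww(x,y))f}{f'}.
\]
The field $u:=X(\cdot\,;\xi)$ has covariance $r$. The restrictions of $X$ to the two sides of an interior edge point $z$ are conditionally independent given $X(z;\cdot)$. This part does not require minimality.
\item[(ii)] Suppose that, for every interior edge point of every directed tree, the restrictions of $u$ to the two sides are conditionally independent given some $m$-dimensional vector that is jointly Gaussian with $u$. Then $\dim H\le m$.
\end{enumerate}
\end{proposition}

Along an edge, $X$ is a stationary Ornstein--Uhlenbeck process with transition operators $T_t$. It is cylindrical if $\dim H=\infty$.

Time can be added at no cost. A \emph{space-time path model} is a jointly continuous function $F(\ww,t)$ on $\W\times\R$ that respects \eqref{eq:subdiv}--\eqref{eq:merge} and satisfies $F(\ww^*,-t)=F(\ww,t)$.

\begin{corollary}\label{cor:time}
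For a space-time path model, $F(\ww(x,y),t-t')$ is positive semidefinite on $\widetilde\Gamma\times\R$ for every directed tree if and only if $F(\ww,t)=\ip{\Pi(\ww)O_t\xi}{\xi}$ for a first-order system and a strongly continuous orthogonal group $(O_t)$ that commutes with $T$ and $B$.
\end{corollary}

\section{The finite-dimensional case: vertex conditions and Mat\'ern fields}\label{sec:finite}

\subsection{All vertex conditions}

If $\dim H<\infty$, then $T_t=e^{-tA}$ with $A+A^\top\succeq0$, and $X(x)$ is an ordinary random vector with law $\pN(0,I)$. On each edge it is the stationary solution of
\begin{equation}\label{eq:sde}
dX(t)=-AX(t)\,dt+(A+A^\top)^{1/2}\,dW(t).
\end{equation}
For a matrix $\Theta$, write $p^\Theta:=\exp(\Theta\log p)$.

\begin{theorem}\label{thm:finite}
Let $\dim H<\infty$. The families $B$ allowed in Definition~\ref{def:system} are exactly those of the form $B_p=p^J\oplus p^\Theta$ on an orthogonal decomposition $H=H_0\oplus H_1$, where $J^\top=-J$ and
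\begin{equation}\label{eq:Theta}
p^\Theta p^{\Theta^\top}+(1-p)^\Theta(1-p)^{\Theta^\top}\preceq I,\qquad 0<p<1.
\end{equation}
The operator $N$ is the projection onto $H_0$. Write $X=(Y,Z)$ accordingly. At a vertex of a directed tree with inflow shares $p_1,\dots,p_k$, all outgoing traces coincide, and
\begin{equation}\label{eq:vertex}
Y_\out=p_i^JY_i\quad(i=1,\dots,k),\qquad Z_\out=\sum_{i=1}^kp_i^\Theta Z_i+\varepsilon .
\end{equation}
Here $Y_\out,Z_1,\dots,Z_k,\varepsilon$ are independent and $\varepsilon\sim\pN(0,I-\sum_ip_i^\Theta p_i^{\Theta^\top})$. The noise $\varepsilon$ vanishes for all shares that sum to one if and only if $\Theta+\Theta^\top=I$.
\end{theorem}

Thus, up to rotations that depend on the shares, the only noise-free conditions are continuity on one subspace combined with $K_2$ on its complement. The matrix $A$ need not respect the decomposition, so $u$ need not be a sum of independent fields of the two types.

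\subsection{Mat\'ern fields of integer order}

Let $\alpha\in\mathbb N$. The Mat\'ern process of order $\alpha$ is the stationary solution of $(\kappa+d/dt)^\alpha(\tau u)=\dot W$ on $\R$. Put $U:=(u,u',\dots,u^{(\alpha-1)})^\top$ and $\Sigma:=\Cov(U)$. On a graph, derivatives are taken in the direction of flow. We call a model \emph{Markov of order $\alpha$} if the two sides of every interior edge point $z$ of every directed tree are conditionally independent given $U(z)$.

\begin{corollary}\label{cor:matern}
The valid path models that are Mat\'ern of order $\alpha$ along edges and Markov of order $\alpha$ are exactly those in which $X=\Sigma^{-1/2}U$ is the state of a system on $\R^\alpha$, with any $H_0$, $J$ and $\Theta$ as in Theorem~\ref{thm:finite}. For $\alpha=1$ there are two cases. Either the covariance is exponential in path distance, or the inflows at each vertex are independent and
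\[
u_\out=\sum_ip_i^\theta u_i+\varepsilon,\qquad \Var(\varepsilon)=\Var(u)\Bigl(1-\sum_ip_i^{2\theta}\Bigr),
\]
for some $\theta\ge1/2$.
\end{corollary}

The value $\theta=1/2$ is $K_2$, and $\theta=1$ is $K_1$ with the lost variance restored by noise. The following examples show two things that a scalar state cannot do.

\begin{example}[a continuous field with mixed slopes]
For $\alpha=2$ we have $X=(u,u'/\kappa)^\top/\sigma$, where $\sigma^2=\Var(u)$. Take $H_0$ to be the first axis, $J=0$ and $\Theta=1/2$. The field is continuous on every directed tree, differentiable along edges, and of constant variance. Where the shares sum to one, it satisfies $K_1$ exactly, because it is continuous, and its derivative satisfies $K_2$.
\end{example}

\begin{example}[independent tributaries with small jumps]\label{ex:jumps}
Let a tributary of share $q\downarrow0$ join an independent main stream of share $1-q$. The jump in the main stream has standard deviation of order $q$ under $K_1$, but of order $\sqrt q$ under $K_2$. The smaller order is compatible with constant variance. Take $H=H_1=\R^2$, $\xi=(\sigma,0)^\top$, $T_t=e^{-\kappa t}I$ and
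\[
\Theta=\gamma\Theta_0,\qquad \Theta_0=\begin{bmatrix}0&-1\\1&2\end{bmatrix},\qquad e^{-x\Theta_0}=e^{-x}\{I+x(I-\Theta_0)\}.
\]
The function $\psi(x):=\|e^{-x\Theta_0}\|^2=\exp\{-2(x-\operatorname{arsinh}x)\}$ is decreasing. There are constants $c,c'>0$ with $\psi(x)\le1-cx^3$ on $[0,1/2]$ and $\psi(x)\le c'e^{-x}$ on $[0,\infty)$. For $q\le1/2$ and $\gamma\ge3$,
\[
\|(1-q)^\Theta\|^2+\|q^\Theta\|^2\le\psi(q)+c'q^\gamma\le1-(c-c'2^{3-\gamma})q^3,
\]
so \eqref{eq:Theta} holds for all large $\gamma$. On a river network, sites on different tributaries are independent. Sites on one stream, at distance $a$ and with accumulated share $p$, have covariance $\sigma^2e^{-\kappa a}p^\gamma\{1+\gamma\log(1/p)\}$. The jump variance is asymptotic to $\sigma^2\gamma^2q^2$.
\end{example}

\section{Relation to stream-network models}\label{sec:stream}

We now assume validity on river networks only. Two sites are \emph{flow-connected} if one is upstream of, or equal to, the other. A \emph{stream model} is a pair $(G,C)$ of continuous functions, with $C$ symmetric, which defines
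\[
r(x,y)=\begin{cases}
G(a,p), & \text{flow-connected, at distance $a$, with product of shares $p$},\\
C(a,b), & \text{flow-unconnected, at distances $a$ and $b$ from their junction}.
\end{cases}
\]
It is \emph{river-valid} if $r$ is positive semidefinite on every river network. This class contains the tail-up and tail-down models of \citet{Hoef10} and their sums, which underlie the diagnostics of \citet{Zimmerman2017}.

\begin{theorem}\label{thm:stream}
A stream model $(G,C)$ is river-valid if and only if
\begin{align}
C(a,b)&=\int_{[0,\infty)}\cos\{\nu(a-b)\}\,\mu(d\nu)+\sum_{j\ge1}\int_0^\infty g_j(a+t)g_j(b+t)\,dt,\label{eq:C}\\
G(a,p)&=C(a,0)+G_\uparrow(a,p),\label{eq:G}
\end{align}
where $\mu$ is a finite positive measure, $\sum_j\|g_j\|_{L_2(0,\infty)}^2<\infty$, and $(G_\uparrow,0)$ is river-valid. The integral in \eqref{eq:C}, the sum in \eqref{eq:C} and $G_\uparrow$ are each determined by the model.
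\end{theorem}

In law, the field is therefore a sum of three independent parts. The first is a stationary process evaluated at the distance to the outlet. It is a limit of sums of tail-down models, because the two kernels $\sqrt{2\epsilon}\,e^{-\epsilon t}\cos\nu t$ and $\sqrt{2\epsilon}\,e^{-\epsilon t}\sin\nu t$ together give $e^{-\epsilon(a+b)}\cos\{\nu(a-b)\}$. The second is a sum of tail-down moving averages. The third has uncorrelated tributaries, and is of tail-up type in the following sense.

\begin{proposition}\label{prop:tailup}
Let $(G_\uparrow,0)$ be a stream model with $G_\uparrow(0,1)>0$.
\begin{enumerate}
\item[(i)] If it is river-valid, then on any finite set of sites $u(x)=\sum_zc(x,z)\varepsilon_z$, where the $\varepsilon_z$ are independent and the sum is over $x$ and the sites upstream of it.
\item[(ii)] If $G_\uparrow(a,p)=p^\theta\rho(a)$, it is river-valid if and only if $\theta\ge1/2$ and $\rho(|\cdot|)$ is a covariance function on $\R$.
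\item[(iii)] If it is river-valid, and the outgoing trace is a linear function of the incoming traces whenever the shares sum to one, then $G_\uparrow(a,p)=\sqrt p\,G_\uparrow(a,1)$.
\end{enumerate}
\end{proposition}

Example~\ref{ex:jumps} shows that other dependence on $p$ is possible, and we do not parametrise all river-valid $G_\uparrow$. For the customary square-root weights, the criterion is fully explicit.

\begin{corollary}\label{cor:practice}
A stream model with $G(a,p)=\rho_0(a)+\sqrt p\,\rho(a)$ is river-valid if and only if $C$ has the form \eqref{eq:C}, $\rho_0=C(\cdot,0)$, and $\rho(|\cdot|)$ is a covariance function on $\R$.
\end{corollary}

\section{Inference and approximation}\label{sec:inference}

\subsection{General graphs and sparse precision matrices}

Let $\Gamma$ be any directed metric graph with shares, possibly with cycles. A \emph{path} between two edge ends is a finite sequence of moves that alternate between traversing an edge and passing to a different end at the same vertex. Sites inside edges are made into edge ends by subdivision, which does not change the paths or their operators. On a tree there is exactly one path between two sites.

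On the direct sum of one copy of $H$ for each edge end, define block operators $R$ and $E$ with identity diagonal blocks. The block of $R$ from one end to another at the same vertex is $\Pi$ of that crossing. The block of $E$ from the tail of $e$ to its head is $T_{\ell_e}$, and the opposite block is $T_{\ell_e}^*$. All other blocks vanish. Thus $R$ is block diagonal over vertices and $E$ over edges.

\begin{proposition}\label{prop:cycles}
Take a first-order system, and suppose that $K(x,y):=\sum\Pi(\ww)$, summed over the paths from $x$ to $y$, converges absolutely in norm for all sites. Then $\sum_{i,j}\ip{K(x_i,x_j)f_i}{f_j}\ge0$ for all finite families of sites $x_i$ and vectors $f_i$. In particular, $\ip{K(x,y)\xi}{\xi}$ is a covariance function.

Suppose also that $\dim H<\infty$ and $\|T_{\ell_e}\|<1$ for every edge. Write $R=LL^\top$, with $L$ block diagonal over vertices and of full column rank. Then
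\begin{equation}\label{eq:Q}
Q:=I+L^\top(E^{-1}-I)L
\end{equation}
is positive definite, and the states at the edge ends have covariance matrix $LQ^{-1}L^\top$.
\end{proposition}

The convergence assumption holds on trees. It also holds on any graph with maximal degree $\Delta$ and shortest edge length $\ell_{\min}$ such that $(\Delta-1)\|T_{\ell_{\min}}\|<1$. With cycles, the variance is in general no longer constant.

The matrix $Q$ couples only adjacent vertices. If $n$ observations with independent Gaussian errors are placed at vertices by subdivision, the posterior precision has the same block pattern. On a tree of bounded degree, with positive edge lengths and $\|T_t\|<1$ for $t>0$, elimination from the leaves then gives the exact likelihood in $O\{(n+|\mathcal E|)(\dim H)^3\}$ operations.

\subsection{Approximation by finite-dimensional systems}

\begin{theorem}\label{thm:dense}
Let $F$ be a valid path model. For every finite set of words of paths in river networks and every $\epsilon>0$, there is a finite-dimensional first-order system, with $\|T_t\|<1$ for $t>0$, whose model differs from $F$ by less than $\epsilon$ on these words.
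\end{theorem}

The approximating models are themselves valid on every directed tree. The difficulty in the proof is to reduce the dimension while keeping \eqref{eq:confluence} for all $p$.

\begin{remark}
The restriction to river networks cannot be removed. Put $\wn:=\lc_{1/2,1/2}$, so that $\Pi(\wn)=N$. By Theorem~\ref{thm:finite}, finite-dimensional systems satisfy $NB_pB_p^*N=N$, and hence $F(\wn\lb_p\lb_p^*\wn)=F(\wn)$. Now let $T_t=I$, and let $B_p$ be the right shift by $\log(1/p)$ on $L_2(0,\infty)$. Then $N=I$, so \eqref{eq:confluence} holds. The two values are $\|B_p^*\xi\|^2$ and $\|\xi\|^2$, which differ for $\xi\ne0$ and small $p$.
\end{remark}

\section{Discussion}

First-order dynamics along edges with linear conditions at vertices were proposed by \citet{Bolin2026} as one way of building directed fields. Once the state is allowed to be a vector in a Hilbert space, they give every path model that is valid on all directed trees. For a state of fixed finite dimension, choosing a model amounts to choosing $\xi$, $A$, $H_0$, $J$ and $\Theta$, and these can be compared by likelihood. We have not fitted the new models to data.

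There are three limitations. First, Theorem~\ref{thm:main} uses divergences of arbitrarily high degree. Under validity on river networks alone, we have treated only the stream models of Section~\ref{sec:stream}. Second, on graphs with cycles we give a construction under a convergence condition, and no classification. Third, fields whose variance depends on the upstream network, such as the $K_1$ field, are not path models. Classifying them would need a weaker notion of locality.

\appendix
\section{Proofs}

\subsection{Positivity at a vertex and of path sums}

\begin{lemma}\label{lem:vertex}
Let $B$ be as in \eqref{eq:N}, and let $N_0$ be a bounded self-adjoint operator with $B_p^*N_0B_p=N_0$ for all $p$. Put $D_0:=I-N_0$. For a vertex $v$ with inflow shares $p_1,\dots,p_k$, form the vertex block $R_v$ of $R$ with $N_0$ in place of $N$. Let $f$ have components $f_1,\dots,f_k$ at the incoming ends, let $f_0$ be the sum of its components at the outgoing ends, and put $s:=\sum_{i=1}^kB_{p_i}f_i$. Then
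\begin{equation}\label{eq:form}
\ip{R_vf}{f}=\|f_0+s\|^2+\sum_{i=1}^k\ip{D_0f_i}{f_i}-\ip{D_0s}{s}.
\end{equation}
For a first-order system, with $N_0=N$, we have $|s|_D^2\le\sum_i|f_i|_D^2$, and hence $R_v\succeq0$.
\end{lemma}

\begin{proof}
By the definition of the blocks,
\[
\ip{R_vf}{f}=\|f_0\|^2+2\ip{s}{f_0}+\sum_{i=1}^k\|f_i\|^2+\sum_{i\ne j}\ip{N_0B_{p_i}f_i}{B_{p_j}f_j}.
\]
The last sum equals $\ip{N_0s}{s}-\sum_i\ip{N_0f_i}{f_i}$, which gives \eqref{eq:form}.

For the second claim, $|B_pf_1|_D^2=\|B_pf_1\|^2-\ip{Nf_1}{f_1}\le|f_1|_D^2$, which is the case $k=1$. For $k\ge2$, put $P:=\sum_ip_i$ and $q:=p_k/P$. Then
\[
s=B_P(B_qf_k+B_{1-q}s'),\qquad s':=\sum_{i<k}B_{p_i/(P-p_k)}f_i .
\]
The case $k=1$ and \eqref{eq:confluence} give $|s|_D^2\le|f_k|_D^2+|s'|_D^2$, and the claim follows by induction.
\end{proof}

The next proof uses a continuity argument of the kind that \citet{Watanabe2009} apply to the Bethe Hessian.

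\begin{proof}[Proof of Proposition~\ref{prop:cycles}]
Subdivide so that the given sites are edge ends. Put $R_0:=R-I$ and $E_0:=E-I$. For $0\le z\le1$, let $K_z$ be the block operator on edge ends obtained by weighting each path of $j$ moves by $z^j$. It is the sum of all alternating products of $zR_0$ and $zE_0$, so
\[
K_z=(I+zR_0)\sum_{j\ge0}(z^2E_0R_0)^j\,(I+zE_0).
\]
The series converges absolutely by assumption, and its sum is $(I-z^2E_0R_0)^{-1}$. Reversing paths shows that $K_z$ is self-adjoint.

Lemma~\ref{lem:vertex} gives $R\succeq0$, and $E\succeq0$ because $T$ is contractive. For $z<1$, the factors $I+zR_0=(1-z)I+zR$ and $I+zE_0$ are therefore invertible, and so is $K_z$. The minimum of the spectrum of $K_z$ is continuous in $z$, equals one at $z=0$, and is nonzero for $z<1$. Hence $K_1\succeq0$.

Under the further assumptions $E$ is invertible, and $I-E_0R_0=E\{I+(E^{-1}-I)R\}$. Thus
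\[
K_1=LL^\top\{I+(E^{-1}-I)LL^\top\}^{-1}=LQ^{-1}L^\top,
\]
where $Q$ is invertible because it has the same determinant as the matrix in braces. Since $K_1\succeq0$ and $L$ has full column rank, $Q$ is positive definite.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rep}}

By \eqref{eq:words}, if $\wv,\wv'\in\Wd$ and $\ww\in\W$, then $\wv'^*\ww\wv\in\W$. If also $\ww\in\Wd$, then $\ww\wv\in\Wd$.

\begin{lemma}\label{lem:copies}
Let $F$ be a valid path model, let $x_1,\dots,x_n$ be sites of a directed tree, not necessarily distinct, and let $\wv_1,\dots,\wv_n\in\Wd$. Then the matrix
\[
M_{ij}:=F\bigl(\wv_j^*\,\ww(x_i,x_j)\,\wv_i\bigr)
\]
is positive semidefinite.
\end{lemma}

\begin{proof}
Insert a vertex with one inflow, of share one, at each distinct site $x_i$. Since $\wv_i\in\Wd$, there is a chain of edges whose word from its free end to its other end is $\wv_i$, up to \eqref{eq:subdiv}, and whose last edge is traversed against the flow. Attach $k$ disjoint copies of this chain to the vertex at $x_i$, and call their free ends $y_{i,1},\dots,y_{i,k}$. Each copy is attached by an outgoing edge of that vertex. The result is thus a directed tree in which no share has changed.

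For $(i,l)\ne(j,l')$, the word from $y_{i,l}$ to $y_{j,l'}$ is $\wv_j^*\ww(x_i,x_j)\wv_i$, up to \eqref{eq:subdiv}. If $u$ is a field with covariance $r$ on the enlarged tree, the averages $k^{-1}\sum_lu(y_{i,l})$ therefore have covariances
\[
M_{ij}+\delta_{ij}\{F(\varnothing)-M_{ii}\}/k .
\]
Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a first-order system, $\Pi(\ww^*)=\Pi(\ww)^*$, and $\Pi$ respects \eqref{eq:subdiv}--\eqref{eq:merge} because $B_p^*NB_p=N$. The semigroups and their adjoints are strongly continuous, so \eqref{eq:rep} is a path model. It is valid by Proposition~\ref{prop:cycles}, since on a tree $K(x,y)=\Pi(\ww(x,y))$. Taking $p_i=p$ and $f_i=f$ in Lemma~\ref{lem:vertex} gives \eqref{eq:dilution}. Now let $F$ be any valid path model.

\emph{Step 1: the state space.} Extend $F$ linearly to formal linear combinations of words. Lemma~\ref{lem:copies}, with all sites equal, shows that $\ip{f}{f'}:=F(f'^*f)$ is a positive semidefinite form on the span of $\Wd$. Let $H$ be the completion of the quotient by its null space. Write $[\wv]$ for the class of $\wv$, and put $\xi:=[\varnothing]$. The space $H$ is separable because $F$ is continuous.

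\emph{Step 2: the operators.} Let $\ww\in\W$, and apply Lemma~\ref{lem:copies} to the two ends of a chain with word $\ww$. This gives $\|f\|^2+2F(f'^*\ww f)+\|f'\|^2\ge0$ for all $f,f'$ in the span of $\Wd$. By scaling, $|F(f'^*\ww f)|\le\|f\|\|f'\|$. Hence there is a contraction $\Pi_0(\ww)$ on $H$ with
\begin{equation}\label{eq:Pi0}
\ip{\Pi_0(\ww)[\wv]}{[\wv']}=F(\wv'^*\ww\wv),\qquad \wv,\wv'\in\Wd.
\end{equation}
The map $\Pi_0$ respects \eqref{eq:subdiv}--\eqref{eq:merge}. It satisfies $\Pi_0(\varnothing)=I$, $\Pi_0(\ww^*)=\Pi_0(\ww)^*$ and $F(\ww)=\ip{\Pi_0(\ww)\xi}{\xi}$.

\emph{Step 3: multiplicativity.} We claim that
\begin{equation}\label{eq:mult}
\Pi_0(\ww_2\ww_1)=\Pi_0(\ww_2)\Pi_0(\ww_1)\qquad\text{whenever }\ww_2\ww_1\in\W.
\end{equation}
Suppose first that $\ww_1\in\Wd$. Then \eqref{eq:Pi0} gives $\Pi_0(\ww_1)[\wv]=[\ww_1\wv]$, so
\[
\ip{\Pi_0(\ww_2)\Pi_0(\ww_1)[\wv]}{[\wv']}=F(\wv'^*\ww_2\ww_1\wv),
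\]
which is \eqref{eq:mult}. Otherwise the leftmost letter of $\ww_1$ is $\ls_t$ or $\lb_p$. By \eqref{eq:words}, the rightmost letter of $\ww_2$ is then not of the form $\ls_t^*$ or $\lb_p^*$, so $\ww_2^*\in\Wd$. Apply the first case to $\ww_1^*\ww_2^*$ and take adjoints.

Put $T_t:=\Pi_0(\ls_t)$, $B_p:=\Pi_0(\lb_p)$ and $N_0:=\Pi_0(\wn)$, where $\wn=\lc_{1/2,1/2}$. By \eqref{eq:mult}, $T$ and $B$ are contraction semigroups, and by \eqref{eq:Pi0} they are weakly continuous. They are strongly continuous because $\|Sf-f\|^2\le2\|f\|^2-2\ip{Sf}{f}$ for every contraction $S$. The operator $N_0$ is a self-adjoint contraction. The rules \eqref{eq:merge} give $\lb_q^*\wn\lb_p=\lc_{q/2,p/2}$, which equals $\lc_{q,p}$ if $p+q\le1$ and equals $\wn$ if $p=q$. Consequently
\[
\Pi_0(\lc_{q,p})=B_q^*N_0B_p,\qquad B_p^*N_0B_p=N_0 .
\]

\emph{Step 4: the confluence inequality.} Apply Lemma~\ref{lem:copies} to the edge ends at a vertex with $k$ inflows and one outflow. By density, the form \eqref{eq:form} is nonnegative for all $f_0,\dots,f_k\in H$. With $f_0=-s$ we obtain
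\begin{equation}\label{eq:kfold}
\ip{D_0s}{s}\le\sum_{i=1}^k\ip{D_0f_i}{f_i},\qquad D_0=I-N_0\succeq0 .
\end{equation}
Taking all $f_i$ equal and all $p_i=p\le1/k$ gives
\[
0\preceq B_p^*B_p-N_0=B_p^*D_0B_p\preceq D_0/k .
\]
Thus $N_0$ is the limit $N$ in \eqref{eq:N}, and \eqref{eq:kfold} with $k=2$ is \eqref{eq:confluence}. We have found a first-order system, and $\Pi=\Pi_0$ by \eqref{eq:mult}. It is minimal because $\Pi(\wv)\xi=[\wv]$.

\emph{Step 5: uniqueness.} In any system representing $F$,
\[
\ip{\Pi(\ww)\Pi(\wv)\xi}{\Pi(\wv')\xi}=F(\wv'^*\ww\wv).
\]
For $\ww=\varnothing$, this shows that matching the vectors $\Pi(\wv)\xi$ of two minimal systems defines an orthogonal map, which matches the two vectors $\xi$. For $\ww=\ls_t$ and $\ww=\lb_p$, it shows that the map intertwines the semigroups.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
(i) The family exists by Proposition~\ref{prop:cycles}. Since $f\mapsto X(z;f)$ is an isometry,
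\[
\pE\{X(x;f)\mid X(z;\cdot)\}=X\bigl(z;\Pi(\ww(x,z))f\bigr).
\]
If $x$ and $y$ lie on different sides of $z$, then $\Pi(\ww(x,y))=\Pi(\ww(y,z))^*\Pi(\ww(x,z))$. So $X(x;f)$ and $X(y;f')$ have the same covariance as their conditional means, and their conditional covariance is zero.

(ii) Take an edge of length $t>0$ and share one. At each of its endpoints, attach chains with words $\wv_1,\dots,\wv_n\in\Wd$ as in Lemma~\ref{lem:copies}. The cross-covariance matrix of the two sets of free ends is $(F(\wv_j^*\ls_t\wv_i))_{i,j}$. By assumption it has rank at most $m$. Letting $t\downarrow0$ shows that the Gram matrix of the vectors $\Pi(\wv_i)\xi$ has rank at most $m$. Minimality gives $\dim H\le m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
An orthogonal group that commutes with $T$ and $B$ also commutes with their adjoints and with $N$. The field $X(x;O_t\xi)$ then has the stated covariance.

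Conversely, observe the $i$th group of chains in Lemma~\ref{lem:copies} at time $t_i$. The same proof shows that $F(\wv_j^*\ww(x_i,x_j)\wv_i,t_i-t_j)$ is positive semidefinite. Steps 1--4 above apply with generators $[\wv,t]$, with $\xi=[\varnothing,0]$, and with $F(\wv'^*\ww\wv,t-t')$ on the right of \eqref{eq:Pi0}. The shifts $O_h[\wv,t]:=[\wv,t+h]$ preserve all these forms. They therefore extend to a strongly continuous orthogonal group that commutes with every $\Pi(\ww)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $H_0:=\ker D$, which is the set of $f$ with $\|B_pf\|=\|f\|$ for all $p$. It is invariant under $B_p$, and $B_p$ is isometric on it, hence orthogonal. A contraction satisfies $B_p^*B_pf=f$ whenever $\|B_pf\|=\|f\|$, so $B_p^*H_0=B_p^*B_pH_0=H_0$. Thus $H_1:=H_0^\perp$ is also invariant, and $B_p=p^J\oplus p^\Theta$ with $J$ skew-symmetric.

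The eigenvalues of $\Theta$ have nonnegative real part. None has real part zero, since the real and imaginary parts of its eigenvector would belong to $H_0$. Hence $p^\Theta\to0$ as $p\downarrow0$, and $N$ is the projection onto $H_0$. Now \eqref{eq:confluence} says that the row operator $[p^\Theta,(1-p)^\Theta]$ is a contraction, which is \eqref{eq:Theta}. Conversely, \eqref{eq:Theta} gives $\|p^\Theta\|\le1$ and $\|(1/2)^\Theta\|^2\le1/2$. So $N$ is again this projection, and \eqref{eq:confluence} holds.

Take independent standard Gaussian vectors $Y_\out,Z_1,\dots,Z_k$, and an independent $\varepsilon$ with the stated covariance, which is positive semidefinite by Lemma~\ref{lem:vertex}. Define $Y_i$ and $Z_\out$ by \eqref{eq:vertex}. Each trace then has covariance $I$, and
\[
\Cov(X_\out,X_i)=B_{p_i},\qquad \Cov(X_j,X_i)=B_{p_j}^*NB_{p_i}\quad(i\ne j).
\]
These are the covariances in Proposition~\ref{prop:markov}, which proves the description of the vertex law.

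Finally, put $M(p):=p^\Theta p^{\Theta^\top}$, and suppose that $\sum_iM(p_i)=I$ for all shares that sum to one. Comparing $(p,q,1-p-q)$ with $(p+q,1-p-q)$ gives $M(p)+M(q)=M(p+q)$. By continuity $M(p)=pI$, and differentiating at $p=1$ gives $\Theta+\Theta^\top=I$. Conversely, if $\Theta-I/2$ is skew-symmetric, then $M(p)=pI$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
Take the minimal system of such a model. By Proposition~\ref{prop:markov}(ii), $\dim H\le\alpha$. If $t\mapsto X(t;f)$ is mean-square differentiable, its martingale part in \eqref{eq:sde} vanishes, and its derivative is $X(t;-A^\top f)$. By induction,
\[
u^{(j)}(t)=X\bigl(t;(-A^\top)^j\xi\bigr),\qquad 0\le j\le\alpha-1 .
\]
These $\alpha$ variables are linearly independent, because the Mat\'ern process has a positive spectral density. Thus $\dim H=\alpha$, and $U$ is a fixed invertible linear image of $X$. After an orthogonal change of basis, $X=\Sigma^{-1/2}U$. This determines $T$ and $\xi$, and Theorem~\ref{thm:finite} describes $B$.

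Conversely, on $\R$ the process $\Sigma^{-1/2}U$ is stationary and Markov with covariance $I$, so its transition matrices form a contraction semigroup. Combining it with any $B$ from Theorem~\ref{thm:finite} gives a first-order system, which has the required properties by Proposition~\ref{prop:markov}(i). For $\alpha=1$, either $H_0=\R$ and $J=0$, or $H_1=\R$ and \eqref{eq:Theta} reads $p^{2\theta}+(1-p)^{2\theta}\le1$. The latter is equivalent to $\theta\ge1/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stream}}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Define $G_\uparrow$ by \eqref{eq:G}. Then $r=r_C+r_\uparrow$, where $r_\uparrow$ is the kernel of $(G_\uparrow,0)$ and $r_C(x,y)=C(a,b)$. Here $a$ and $b$ are the distances from $x$ and $y$ to the point where their downstream paths meet. In particular, $r_C$ does not involve the shares and does not distinguish sites at distance zero from each other.

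Suppose that \eqref{eq:C} holds. Its first term is the covariance of a stationary process evaluated at the distance to the outlet. For the second, prolong the outlet by a half-line, and take $\sum_j\int g_j(d(x,z))\,dW_j(z)$ over the points $z$ downstream of $x$, where $d$ is path distance and the $W_j$ are independent white noises. So $r_C$ is positive semidefinite, which proves sufficiency. The first term of \eqref{eq:C} equals $\lim_{t\to\infty}C(a+t,b+t)$, which proves uniqueness.

Now assume that $(G,C)$ is river-valid. Put $\sigma^2:=G(0,1)$, so that $|C|\le\sigma^2$.

\emph{Step 1: dilution.} Let $p\le1/k$. Let $k$ edges of length $a$ and share $p$ enter a vertex $v$. Join $v$ to a vertex $v'$ by an edge of length zero and share $1/2$, and let $y$ be the site on this edge. Let $k$ further edges of length $a$ and share $1/(2k)$ enter $v'$. Write $M$ and $M'$ for the averages of $u$ over the upstream ends of the two groups of edges. Any two of these $2k$ sites have covariance $C(a,a)$, so
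\[
\Var(M-M')=2\{\sigma^2-C(a,a)\}/k,\qquad \Cov(u(y),M-M')=G(a,p)-C(a,0).
\]
Hence $|G_\uparrow(a,p)|\le2\sigma^2k^{-1/2}$, and $G_\uparrow(a,p)\to0$ as $p\downarrow0$.

\emph{Step 2: separating the two kernels.} Let $x_1,\dots,x_n$ be distinct sites of a river network. Insert a vertex downstream of each $x_i$, at distance zero. Give the old stream the share $1-k\epsilon$ there, and add $k$ tributaries of length zero and share $\epsilon$. Let $M_i$ be the average of $u$ over these tributaries.

The kernel $r_C$ treats each of these tributary sites as $x_i$. Between a tributary site and any other site, $r_\uparrow$ is either zero or of the form $G_\uparrow(a,p)$ with $p\le\epsilon$, so it tends to zero with $\epsilon$. Between the original sites, $r_\uparrow$ tends to its value in the original network. Letting $\epsilon\downarrow0$ and then $k\to\infty$ therefore gives
\[
\Cov(M_i,M_j)\to r_C(x_i,x_j),\qquad \Cov\bigl(u(x_i)-M_i,\,u(x_j)-M_j\bigr)\to r_\uparrow(x_i,x_j).
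\]
Thus $r_C$ and $r_\uparrow$ are both positive semidefinite on every river network.

\emph{Step 3: the form of $C$.} Fix $a_1,\dots,a_n\ge0$ and $c_1,\dots,c_n\in\R$, and consider a field with covariance $r_C$. Let $k$ edges of each length $a_i$ enter one vertex. Average the field over the upstream ends of the $i$th group, multiply by $c_i$, and sum over $i$. As $k\to\infty$, the variance of this sum tends to $\sum_{i,j}c_ic_jC(a_i,a_j)$, so $C$ is a positive semidefinite kernel. Next join two copies of this star to a common vertex by edges of length $t$. The covariance of the two sums is at most their common variance, so
\[
\sum_{i,j}c_ic_jC(a_i+t,a_j+t)\le\sum_{i,j}c_ic_jC(a_i,a_j).
\]
Let $\mathcal K$ be the Hilbert space spanned by vectors $\phi(a)$ with $\ip{\phi(a)}{\phi(b)}=C(a,b)$. By the last inequality, $S_t\phi(a):=\phi(a+t)$ extends to a strongly continuous contraction semigroup. Let $-A$ be its generator, and let $P$ be the strong limit of $S_t^*S_t$ as $t\to\infty$. The kernel
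\[
\ip{P\phi(a)}{\phi(b)}=\lim_{t\to\infty}C(a+t,b+t)
\]
is continuous, positive semidefinite and a function of $|a-b|$. Bochner's theorem represents it as the first term of \eqref{eq:C}.

The quadratic form $2\ip{Af}{f}$ is nonnegative on the domain of $A$. Let $\mathcal K'$ be the Hilbert space obtained from it by quotient and completion, with canonical map $\Lambda$. This map is continuous in the graph norm, so $\mathcal K'$ is separable. For $f$ in the domain of $A$,
\[
\int_0^\infty\|\Lambda S_tf\|^2\,dt=-\int_0^\infty\frac{d}{dt}\|S_tf\|^2\,dt=\ip{(I-P)f}{f}.
\]
Hence $(\Phi f)(t):=\Lambda S_tf$ extends to a bounded map $\Phi:\mathcal K\to L_2((0,\infty);\mathcal K')$, with $\Phi^*\Phi=I-P$ and $\Phi S_af=(\Phi f)(a+\cdot)$. Let $g_j$ be the coordinates of $\Phi\phi(0)$ in an orthonormal basis of $\mathcal K'$. Then $\ip{(I-P)\phi(a)}{\phi(b)}$ is the second term of \eqref{eq:C}.
\end{proof}

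\begin{proof}[Proof of Proposition~\ref{prop:tailup}]
(i) Let $\varepsilon_x$ be the residual of $u(x)$ after projection onto the values at the other chosen sites upstream of $x$. By induction along the flow, $u(x)$ has the stated form. If $z\ne x$ is upstream of $x$, then $\varepsilon_z$ lies in the space projected out of $u(x)$, so it is uncorrelated with $\varepsilon_x$. If $x$ and $z$ are flow-unconnected, so are any site upstream of $x$ and any site upstream of $z$, and the residuals are again uncorrelated.

(ii) Validity on single edges makes $\rho(|\cdot|)$ a covariance function. At a vertex with $k\ge2$ inflows of share $1/k$, the incoming traces are uncorrelated. Bessel's inequality for the outgoing trace gives $k^{1-2\theta}\le1$, so $\theta\ge1/2$. Conversely, write $\rho(t)=\ip{T_t\xi}{\xi}$, where $T$ is the shift on the Gaussian space of a stationary process with covariance $\rho$. Take $B_p=p^\theta I$. Then $N=0$ and \eqref{eq:confluence} holds, so Theorem~\ref{thm:main} applies.

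(iii) Put $\beta(p):=G_\uparrow(0,p)/G_\uparrow(0,1)$. The projection of $u_\out$ onto the incoming traces is $\sum_i\beta(p_i)u_i$. The assumption therefore gives $\sum_i\beta(p_i)^2=1$ whenever $\sum_ip_i=1$. As in the proof of Theorem~\ref{thm:finite}, $\beta(p)^2=p$. Since $\beta$ is continuous and $\beta(1)=1$, we get $\beta(p)=\sqrt p$. Now take the covariance of $u_\out=\sqrt p\,u_1+\sqrt{1-p}\,u_2$ with the site at distance $a$ up the first inflow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:practice}]
If the model is river-valid, Step 1 in the proof of Theorem~\ref{thm:stream} gives $\rho_0=C(\cdot,0)$. Hence $G_\uparrow=\sqrt p\,\rho$ is river-valid, and restricting it to single edges shows that $\rho(|\cdot|)$ is a covariance function. The form of $C$ and the converse follow from Theorem~\ref{thm:stream} and Proposition~\ref{prop:tailup}(ii), the case $\rho=0$ being immediate.
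\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}

Write $[S,S']$ for the row operator $(f,f')\mapsto Sf+S'f'$. For $\eta>0$, call a contraction $V$ \emph{$\eta$-mixing} if
\[
\|[V^j,V^k]\|\le1\qquad\text{whenever } e^{-j\eta}+e^{-k\eta}\le1 .
\]
For $0<\delta\le1/2$, define the semigroup
\begin{equation}\label{eq:BV}
B^V_p:=p^\delta\exp\Bigl\{\frac{(1+\delta)s}{\eta}(V-I)\Bigr\}=p^\delta\,\pE\,V^{M_s},\qquad s=\log(1/p),
\end{equation}
where $M_s$ is Poisson with mean $(1+\delta)s/\eta$.

\begin{lemma}\label{lem:poisson}
For each $\delta$ there is $\eta_0>0$ such that, if $\eta\le\eta_0$ and $V$ is $\eta$-mixing, then $\|[B^V_p,B^V_{1-p}]\|\le1$ for all $0<p<1$.
\end{lemma}

\begin{proof}
Put $j_0:=\lceil\eta^{-1}\log2\rceil$. Then $\|V^{j_0}\|^2\le1/2$, so $\|V^j\|\le\sqrt2\cdot2^{-j/(2j_0)}$ for all $j$. By \eqref{eq:BV},
\[
\|B_p^V\|\le\sqrt2\,p^\delta\exp\bigl\{-(1+\delta)s\,\eta^{-1}\bigl(1-2^{-1/(2j_0)}\bigr)\bigr\}.
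\]
As $\eta\downarrow0$, $\eta^{-1}(1-2^{-1/(2j_0)})\to1/2$. For small $\eta$ we thus have $\|B_p^V\|^2\le2p^{1+2\delta}$ for all $p$. We also have $\|B^V_p\|\le p^\delta$. If $q\le q_0:=\delta^{1/(2\delta)}$, it follows that
\[
\|B^V_q\|^2+\|B^V_{1-q}\|^2\le2\delta q+(1-q)^{2\delta}\le1 .
\]

It remains to treat $q_0\le p\le1-q_0$. Then $s=\log(1/p)$ and $s'=\log\{1/(1-p)\}$ are at least $q_0$. By Chebyshev's inequality, each of the events $\eta M_s<s$ and $\eta M_{s'}<s'$ has probability at most $2\eta/(\delta^2q_0)$. Outside these events $\|[V^{M_s},V^{M_{s'}}]\|\le1$, and this norm never exceeds $2$. Therefore
\[
\|[B^V_p,B^V_{1-p}]\|\le(1-q_0)^\delta\Bigl(1+\frac{4\eta}{\delta^2q_0}\Bigr),
\]
which is at most one for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $(H,\xi,T,B)$ represent $F$. Up to reversal, the words of paths in river networks are $\wh$ and $\wg^*\lc_{q,p}\wh$, with $\wg$ and $\wh$ forward.

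\emph{Step 1: splitting the state.} Let $H_N$ and $H_1$ be the Hilbert spaces obtained from $H$ with the forms $\ip{Nf}{f}$ and $\ip{Df}{f}$. On $H_N$, the family $B$ induces a strongly continuous semigroup of isometries. Every such semigroup extends to a strongly continuous orthogonal group on a larger space \citep[Chapter~I]{Nagy2010}; the real case follows by complexifying. Call this space $H_0$ and the extension $B^0$. On $H_1$, the family $B$ induces a strongly continuous contraction semigroup $B^1$. By Lemma~\ref{lem:vertex}, $\|[B^1_p,B^1_q]\|\le1$ for $p+q\le1$.

The natural map $\iota:H\to H':=H_0\oplus H_1$ is an isometry. Put
\[
\xi':=\iota\xi,\qquad T'_t:=\iota T_t\iota^*+(I-\iota\iota^*),\qquad B':=B^0\oplus B^1 .
\]
This is a first-order system in which $N'$ is the projection onto $H_0$. We have $T'_t\iota=\iota T_t$, $B'_p\iota=\iota B_p$ and $\iota^*N'\iota=N$. Hence its model agrees with $F$ on the words above.

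\emph{Step 2: bounded generators.} The value of a fixed word is continuous under strong convergence of its contraction factors and their adjoints. We make three replacements, each of which converges in this sense.

First, replace $T'_t$ by $e^{-tA}$ with $A:=(I-T'_\zeta)/\zeta$. This is a Poisson average of the operators $T'_{j\zeta}$, and it converges to $T_t'$ as $\zeta\downarrow0$ by the law of large numbers. Also $A+A^*\succeq0$. Second, replace $B^0_p$ by $p^J$, where $J$ is a bounded skew-adjoint spectral truncation of its generator. Third, replace $B^1$ by $B^V$ with $V:=B^1_{e^{-\eta}}$, which is $\eta$-mixing. As $\eta\downarrow0$, $B^V_p$ converges to $p^\delta B^1_{p^{1+\delta}}$, and this converges to $B^1_p$ as $\delta\downarrow0$. We take $\eta\le\eta_0(\delta)$. By Lemma~\ref{lem:poisson}, the result is still a first-order system with the same $N'$. It suffices to approximate this system, whose word operators we denote by $\Pi'$.

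\emph{Step 3: finite dimension.} Choose increasing finite-dimensional subspaces $\mathcal H_j=\mathcal H_j^0\oplus\mathcal H_j^1$ of $H_0\oplus H_1$, with dense union and $V\mathcal H_j^1\subset\mathcal H^1_{j+1}$. Let $P_j$ be the projection onto $\mathcal H_j$. Define the external direct sum and the map
\[
H^{(m)}:=\mathcal H_1\oplus\dots\oplus\mathcal H_m,\qquad \iota_mf:=m^{-1/2}(P_1f,\dots,P_mf).
\]
The space $H^{(m)}$ inherits a splitting $H_0^{(m)}\oplus H_1^{(m)}$, which $\iota_m$ respects, and $\iota_m^*\iota_m\to I$ strongly. Put $\xi_m:=\iota_m\xi'$ and $A_m:=\iota_mA\iota_m^*+m^{-1}I$. Put $J_m:=\iota_mJ\iota_m^*$ on $H_0^{(m)}$, and
\[
V_m(f_1,\dots,f_m):=(0,Vf_1,\dots,Vf_{m-1})\qquad\text{on }H_1^{(m)}.
\]
Then $\|e^{-tA_m}\|\le e^{-t/m}$, and $J_m$ is skew-symmetric. The $i$th component of $V_m^jf+V_m^kf'$ is $V^jf_{i-j}+V^kf'_{i-k}$, where components with nonpositive index are zero. Summing squared norms over $i$ shows that $V_m$ is $\eta$-mixing. By Lemma~\ref{lem:poisson} and Theorem~\ref{thm:finite}, the semigroups $e^{-tA_m}$ and $p^{J_m}\oplus B_p^{V_m}$ define a finite-dimensional first-order system, in which $N_m$ is the projection onto $H_0^{(m)}$.

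Write $S_m\Rightarrow S$ if $\sup_m\|S_m\|<\infty$ and $\|S_m\iota_mf-\iota_mSf\|\to0$ for every $f$. This relation is preserved by sums, products and exponentials. Since $\iota_m^*\iota_m\to I$, we have $A_m\Rightarrow A$, $A_m^*\Rightarrow A^*$ and $J_m\Rightarrow J$. Also $N_m\iota_m=\iota_mN'$. Apart from one boundary component of size $O(m^{-1/2})$, the $j$th components of $V_m\iota_mf-\iota_mVf$ and $V_m^*\iota_mf-\iota_mV^*f$ are
\[
m^{-1/2}(VP_{j-1}f-P_jVf)\qquad\text{and}\qquad m^{-1/2}P_jV^*(P_{j+1}f-f).
\]
The vectors multiplying $m^{-1/2}$ tend to zero as $j\to\infty$. So $V_m\Rightarrow V$ and $V_m^*\Rightarrow V^*$, and hence $\Pi_m(\ww)\Rightarrow\Pi'(\ww)$ for every word. Finally,
\[
\ip{\Pi_m(\ww)\xi_m}{\xi_m}=\ip{\iota_m^*\iota_m\Pi'(\ww)\xi'}{\xi'}+o(1)\to\ip{\Pi'(\ww)\xi'}{\xi'}.\qedhere
\]
\end{proof}

\end{document}
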